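# The Worst-Case Price of Moment Backups in Classical Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wissow and Asai made Monte Carlo Tree Search (MCTS) competitive in agile planning by backing up the variance of heuristic values along with their mean. We ask how much more a better bandit, or higher moments, could guarantee. We consider every tree policy that learns about a subtree only through the number and the first $m$ moments of its leaf values. The heuristic is admissible and at most 2 below $\min\{h^*,d\}$, where $d$ is the optimal plan length.

For $m=2$ and any branching factor $b\ge8$, we construct a tree on which every such policy needs $\Omega((b-6)^{d-1})$ expansions in expectation under random successor order. Blind search needs at most $2b^{d-1}$, and Greedy Best First Search at most $bd$. For real-valued heuristics in $[0,H]$ we determine the optimal worst-case exponent. If $\ln 2m=o(\ln b)$, the logarithm of the optimal number of expansions is $(1+o(1))H(\ln b-my)+O(\ln bH)$, where $y+\sinh y=(2\ln b)/m$. For $b=H^4$, polynomial search requires $\Theta(\sqrt H\ln H)$ moments, and that many suffice. A lower bound exponential in $d$ also holds on STRIPS tasks of size polynomial in $d$ and $m$, with the additive and goal-count heuristics.

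## 1 Introduction

Greedy Best First Search (GBFS) has long been the default algorithm for agile planning, where the aim is to find any plan quickly. It follows its heuristic without question, and much effort has gone into adding exploration to it. Schulte and Keller (2014) did so with MCTS, which places a Multi-Armed Bandit at every node of the search tree. Wissow and Asai (2024) observed that the leaves under a node form a dataset and that a backup computes a statistic of it. Their algorithm GUCT-Normal2 backs up the mean and the variance, and it outperforms GBFS on standard benchmarks.

This suggests two routes to further progress: design a better bandit for the same statistics, or back up higher moments as well. The familiar lower bounds for MCTS restrict neither route, because they concern particular selection formulas (Coquelin and Munos 2007; Orseau and Munos 2024).

In this paper we determine how far these routes lead in the worst case. We fix the backup and allow any selection rule, including randomized rules with unlimited memory. The main idea is to build a tree in which every expansion changes the moments by the same amount. The ancestors of an expanded node then cannot tell progress from failure. A matching algorithm shows that this is essentially the worst that can happen.

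Our contributions are the following.

- We show that GUCT-Normal2 can need $2^n$ expansions with the *perfect* heuristic, on a task of size $O(n^2)$ that has a three-step plan.
- For real-valued near-perfect heuristics (Def. 2), we prove lower and upper bounds for the best policy with $m$ moments. Their exponents agree to leading order when $\ln 2m=o(\ln b)$.
- For integer-valued near-perfect heuristics, we show that no mean–variance bandit guarantees much more than blind search. We extend the exponential lower bound to higher moments and to STRIPS tasks.

## 2 Background

### 2.1 MCTS for Classical Planning

We search a unit-cost tree with a non-goal root $r$ and no dead ends. Each node $x$ has an ordered set $S(x)$ of at most $b$ children, a goal distance $h^*(x)$, and a heuristic value $h(x)$. We write $d=h^*(r)$. Thms. 1 and 5 also treat graphs with duplicate detection.

A *trial* of MCTS descends from the root, selecting one child at a time, and expands the leaf it reaches. The search stops when a goal is generated. Let $\tau$ be the number of expansions, and let $L(x)$ be the current set of leaves under $x$.

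GUCT-Normal2 selects the child $x$ of $p$ that minimizes
$$f(x)=\hat\mu(x)-\hat\sigma(x)\sqrt{2\ln|L(p)|}.$$
Here $\hat\mu(x)$ and $\hat\sigma^2(x)$ are the mean and variance of $h$ over $L(x)$, and $\hat\sigma=0$ at a leaf.

### 2.2 Moment Policies

Put $\phi(u)=(1,u,\dots,u^m)$. The *moment backup* of $x$ is $M(x)=\sum_{z\in L(x)}\phi(h(z))$. Expanding $x$ adds the *increment*
$$\Delta(x)=\sum_{c\in S(x)}\phi(h(c))-\phi(h(x))$$
to the backups of $x$ and of its ancestors.

**Definition 1.** Let $m\ge1$. An *$m$-moment policy* selects a child of $p$ as an arbitrary function of:

- the trial number and a random seed shared by all nodes;
- the address of $p$, that is, the sequence of child positions leading to it;
- all present and past values of $M(x)$, where $x$ is the root, a child of $p$, or a child of an ancestor of $p$.

The policy may know $b$ and the range of $h$. It knows the heuristic value of each child, since this is part of the child's first backup.

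The case $m=2$ includes GUCT, GUCT-01, GUCT-V, GUCT-Normal, GUCT-Normal2 and TTTS-Normal, all without preferred operators or deferred evaluation. It excludes Full-Bellman backups, which propagate a minimum.

### 2.3 Near-Perfect Heuristics

To isolate the cost of the backup, we assume a very accurate heuristic, in the spirit of Helmert and Röger (2008).

**Definition 2.** A heuristic is *near-perfect* if $\min\{h^*(x),d\}-2\le h(x)\le h^*(x)$ for every node $x$.

Thus $h$ is admissible, and its error is at most 2 on every node that is no farther from a goal than the root is.

Let $N(b,H,m)$ be the infimum, over $m$-moment policies, of the worst-case value of $\mathbb E[\tau]$. The worst case is over the trees above with a near-perfect, real-valued heuristic in $[0,H]$.

## 3 Existing MCTS with a Perfect Heuristic

With $h=h^*$, hill-climbing needs only $d$ expansions, and it is a 1-moment policy. GUCT-Normal2 has no such guarantee, even in a finite deterministic space.

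**Theorem 1.** For every $n$ there is a STRIPS task of size $O(n^2)$ with $h^{\rm FF}=h^{\rm add}=h^{\max}=h^*$ on all reachable states, on which GBFS makes 3 expansions and GUCT-Normal2 makes at least $2^n$. This holds for both the biased and the unbiased sample variance.

*Proof.* A state consists of a location and an $n$-bit counter, initially $X$ and 0. The moves are as follows.

| Location | $h^*$ | Moves |
|---|---|---|
| $X$ | 3 | to $A$; to $Z$; to $X$ while incrementing the counter, unless it is full |
| $A$ | 2 | to $B$; to each of $Y_1,\dots,Y_9$ |
| $B$ | 1 | to the goal location |
| $Z$ | 4 | to $X$ |
| $Y_i$ | 21 | to $Z$ through a corridor of 17 moves |

The increment is implemented by $n$ actions, one for each position of the lowest zero bit. Every other action has a single precondition, so the three heuristics equal $h^*$. GBFS expands $X$, $A$ and $B$.

Write the counter value as a subscript. We claim that GUCT-Normal2 expands $X_0,A_0,X_1,A_1,\dots,X_{2^n-1}$ in this order. This sequence generates no duplicates.

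At $p=X_j$ the algorithm first selects the leaf $A_j$. The dataset of $A_j$ then consists of one 1 and nine 21s, with mean 19 and variance at most 40. It remains to check that $X_{j+1}$ wins every later selection at $p$. Note that $f(Z_j)=4$.

While the dataset of $X_{j+1}$ is $\{3\}$ or $\{2,3,4\}$, we have $|L(p)|\le14$. Then $f(X_{j+1})\le3$, whereas $f(A_j)\ge19-\sqrt{80\ln14}>4$.

Later, this dataset also contains one or more blocks, each consisting of a 1, a 4 and nine 21s. A block has mean $194/11$ and variance above 51. The other values have mean 3 and make up a fraction $\epsilon\le3/14$ of the dataset. Hence $\hat\mu<18$ and $\hat\sigma^2\ge(1-\epsilon)(51+14^2\epsilon)\ge51$. So $X_{j+1}$ has a smaller mean and a larger variance than $A_j$. Since $|L(p)|\ge23$, also $f(X_{j+1})<18-\sqrt{102\ln23}<4$. ∎

A different bandit could avoid this example. We show next that once the heuristic is only near-perfect, no bandit avoids exponential search.

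## 4 Optimal Search with $m$ Moments

To see the difficulty, take $m=1$. Suppose a leaf of value $u$ has children with values $u-1$, $u-1$ and $100-u$. Its expansion adds 2 to the count and 98 to the sum, whatever $u$ is. The third child acts as *ballast*: it hides from the ancestors how low the other two are.

Ballast can hide higher moments too, but only to a limited extent. The limit is set by the growth of Chebyshev polynomials, and it leads to the function
$$\Lambda(\lambda)=H(\lambda-my),\qquad\text{where } y\ge0 \text{ solves } y+\sinh y=2\lambda/m .$$

**Theorem 2 (Main Result).** For all integers $H\ge2$, $m\ge1$ and $b\ge64m^3$,
$$\Lambda\Big(\ln\frac{b}{64m^3}\Big)-O(\ln b)\;\le\;\ln N(b,H,m)\;\le\;\Big(1+O\Big(\frac1{\ln b}\Big)\Big)\Lambda(\ln b)+O(\ln bH),$$
with absolute implied constants. In particular,
$$\ln N(b,H,m)=\Big(1+O\Big(\frac{\ln2m}{\ln b}\Big)\Big)\Lambda(\ln b)+O(\ln bH).$$
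The lower bound holds on trees that GBFS solves with at most $bH$ expansions under any tie-breaking.

*Proof (sketch of Appendices S1–S3).* For the lower bound, each node has one child that approaches the goal and several decoys that move away but have the same heuristic value. Ballast in an interval $[\theta,H]$ makes all increments equal. Each trial is then a walk that cannot use what other trials have discovered, and a gambler's ruin argument bounds its chance of success.

For the upper bound, the policy tests each increment against the Chebyshev polynomial of $[\theta,H]$. A large result certifies a node below $\theta$, which is progress. A small result limits the number of low-valued children, so a suitably weighted random walk has a good chance of following an optimal path. Both arguments lead to the same integral, whose maximum over $\theta$ is $\Lambda$. ∎

**Corollary 1.**

1. For fixed $m$, large $b$ and $H\ge\ln b$, we have $N^{1/H}=\Theta(b/(\ln b)^m)$, with constants depending on $m$.
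2. If $m/\ln b\to\infty$ and $\ln m/\ln b\to0$, then $\ln N=(1+o(1))\dfrac{H\ln^3b}{12m^2}+O(\ln bH)$.
3. For $b=H^4$ and $m\le H$, $N$ is polynomial in $H$ if and only if $m=\Omega(\sqrt H\ln H)$.

*Proof.* Put $z=\lambda/m$. As $z\to\infty$, we have $y=\ln4z+o(1)$, which gives (1). As $z\to0$, we have $y\sim z$ and $\Lambda=Hm(\sinh y-y)/2\sim Hmz^3/12$, which gives (2). Together these show that $\Lambda(\lambda)=\Theta(H\min\{\lambda,\lambda^3/m^2\})$. In (3), both arguments of $\Lambda$ in Thm. 2 are $\Theta(\ln H)$, and the claim follows. ∎

By (1), adding the variance to the mean divides the base of the worst-case exponential by only $\Theta(\ln b)$. Adding the skewness does the same again.

Def. 2 allows large errors far from the goal. For fixed $m$, hardness does not depend on this allowance.

**Theorem 3.** Fix $m$. For every $d\ge2$ there is a tree with branching factor polynomial in $d$ and a real-valued heuristic satisfying $h^*-2\le h\le h^*$ everywhere, with the following properties. GBFS makes at most $3d$ expansions. Under uniformly random successor order, every $m$-moment policy has $\mathbb E[\tau]\ge2^{d-5}$.

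The proof is in Appendix S2.

## 5 Integer Heuristics and STRIPS Tasks

The ballast above is real-valued, whereas symbolic heuristics return integers. This section gives integer constructions, proved in Appendix S4. Throughout, successors are generated in uniformly random order, independently at each node.

**Mean and Variance.** For $m=2$, five ballast children suffice.

**Theorem 4.** For all $b\ge8$ and $d\ge2$ there is a tree with branching factor $b$ and a near-perfect integer heuristic $h\le11bd$ on which every 2-moment policy has
$$\mathbb E[\tau]\ge(b-6)^{d-1}/16,$$
while GBFS makes at most $bd$ expansions.

Breadth-first search needs at most $2b^{d-1}$ expansions. For $b\ge d$, the best mean–variance bandit therefore gains only a constant factor over ignoring the heuristic on this tree.

**Extreme Value Bandits.** GUCT-Uniform (Asai and Wissow 2026) backs up the minimum $l$ and the maximum $u$, and minimizes
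$$\tfrac{u+l}2-(u-l)\sqrt{6|L(x)|\ln|L(p)|}.$$
It is not a moment policy, but the bound of Thm. 4 holds for it too. In that tree, every expanded node has $l\le d$ and $u\ge8d$, so its index is negative. Every leaf has a positive index. The algorithm therefore selects the expanded child if there is one, and otherwise a child of least $h$. This rule is a 1-moment policy.

**Higher Moments and STRIPS.**

**Theorem 5.**

1. For $H\ge6$, $b\ge H^2$ and $m\ge1$, there is a tree with branching factor at most $b$ and a near-perfect integer heuristic $h\le H$ on which every $m$-moment policy has
$$\ln\mathbb E[\tau]\ge\Omega\Big(\frac{H\ln b}{m^2\ln2m}\Big)-O(\ln b).$$
2. For $m\ge1$ and $d\ge2$, there is a STRIPS task of size polynomial in $m$ and $d$, with optimal plan length $d$, on which $h^{\rm add}=h^{\rm GC}$ is near-perfect. GBFS makes at most $3d$ expansions. Every $m$-moment policy, even with duplicate detection, makes more than $2^{d-5}$ with probability at least $1/2$.

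For integer heuristics and $b=H^4$, the number of moments needed for polynomial search thus lies between $\Omega(\sqrt{H/\ln H})$ and $O(\sqrt H\ln H)$. We do not close this logarithmic gap.

## 6 Related Work

Coquelin and Munos (2007) and Orseau and Munos (2024) proved super-exponential lower bounds for UCT and several of its variants. Kaufmann and Koolen (2017) proved lower bounds for all algorithms, but the difficulty there is sampling noise at the leaves. Our heuristic is deterministic, and information is lost only in the backup. We know of no earlier bound that covers all selection rules for moment backups.

Schulte and Keller (2014) doubted that averages suit planning, and Asai and Wissow (2026) argued for extrema on statistical grounds. Our results give these doubts a quantitative form. GBFS itself has been analyzed in the worst case by Heusner et al. (2018) and under random heuristic noise by Asai (2026). Bilevel MCTS (Asai 2025) runs a best-first search from each selected leaf and lies outside Def. 1.

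Moment matching and Chebyshev polynomials are established tools. Borwein et al. (1999) used Chebyshev polynomials to bound the order of zeros of polynomials with restricted coefficients, and Wu and Yang (2019) combined both tools for support size estimation. Megow et al. (2026) used moment matching to show that the moments of a target's distribution are weak advice for locating it by comparison queries.

Several ingredients of our proofs are classical. Lemma 3 is a simple case of equal-weight quadrature, for which Gilboa and Peled (2015) give sharper general results. Our integer ballast uses Cauchy's lemma (see Nathanson 1987) and the pigeonhole argument for the Prouhet–Tarry–Escott problem (see Borwein and Ingalls 1994). The phases of our algorithm follow enforced hill-climbing (Hoffmann and Nebel 2001), and its weighted walks resemble those of Knuth (1975).

## 7 Conclusion

We showed that no bandit can make a fixed number of moments sufficient for polynomial search with a near-perfect heuristic. For real-valued heuristics and large branching factors, we determined the optimal exponent. These are worst-case results. The constructions use irreversible actions and exact cancellation, so they do not conflict with the benchmark performance of GUCT-Normal2. Future work includes reversible state spaces and the exact exponent for integer heuristics.

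# Appendix

## S1 The Function $\Lambda$

Let $T_j$ be the Chebyshev polynomial of degree $j$. For $0\le\theta<H$, define
$$P_{\theta,j}(u)=T_j\Big(1+\frac{2(\theta-u)}{H-\theta}\Big),\qquad g_\theta(u)=\operatorname{arcosh}\Big(1+\frac{2(\theta-u)_+}{H-\theta}\Big).$$
Then $|P_{\theta,j}|\le1$ on $[\theta,H]$, and $P_{\theta,j}=\cosh(jg_\theta)$ on $[0,\theta]$. The function $g_\theta$ is nonincreasing. For $\lambda\ge0$, put
$$J(\theta,\lambda)=\int_0^\theta(\lambda-mg_\theta(u))_+\,du .$$

**Lemma 1.**

1. $\max_\theta J(\theta,\lambda)=\Lambda(\lambda)$, and some integer $\theta$ has $J(\theta,\lambda)\ge\Lambda(\lambda)-\lambda$.
2. $\Lambda$ is increasing, and $\Lambda(c\lambda)\le c^3\Lambda(\lambda)$ for $c\ge1$.

*Proof.* Let $z=\lambda/m$. Integrating over the sublevel sets of $g_\theta$ gives
$$J=m\int_0^z\min\Big\{\theta,\frac{H-\theta}2(\cosh s-1)\Big\}\,ds .$$
Rounding $\theta$ down lowers the integrand by at most 1, so it lowers $J$ by at most $\lambda$.

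Substitute $\theta=H\tanh^2(y/2)$. Then $J=HmF(y)$, where
$$F(y)=\frac1{1+\cosh y}\int_0^z(\cosh\min\{s,y\}-1)\,ds .$$
This is nonincreasing for $y\ge z$. For $y\le z$,
$$F'=\tanh(y/2)\,(z-y-F),\qquad z-y-F=\frac{2z-y-\sinh y}{1+\cosh y}.$$
The maximum is therefore at $y+\sinh y=2z$, where $F=z-y$. This proves (1).

Implicit differentiation gives $\Lambda'(\lambda)=H\tanh^2(y/2)$. As a function of $\lambda$, $y$ is concave and vanishes at 0, and the same holds for $\tanh(y/2)$. Hence $\Lambda'(c\lambda)\le c^2\Lambda'(\lambda)$, and integration gives (2). ∎

By Lemma 1(2), the second display of Thm. 2 follows from the first.

## S2 The Proof of the Lower Bound

### S2.1 Ladders

Fix integers $2\le d\le\theta<H\le n$ with $n>2d$, and an integer $a\ge1$. Fix nondecreasing integers $k_1,\dots,k_n$ with $k_v=0$ for $v\le a$ and $k_v\ge2$ for $v>a$. Put $w_v=\min\{v-1,\theta\}$.

In a *ladder*, every node has a level in $\{0,\dots,n\}$, and the goals are the nodes of level 0. The root has level $d$ and $h=d$. A node $x$ of level $v\ge1$ has these children:

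| Children | Level | $h$ |
|---|---|---|
| one *good* child | $v-1$ | $w_v$ |
| $k_v$ *decoys* | $\min\{v+1,n\}$ | $w_v$ |
| *ballast*, only if $v>a$ | $n$ | values in $[\theta,H]$ determined by $v$ and $h(x)$ |

The level of a node equals $h^*$. Every node satisfies
$$\min\{h^*-2,\theta\}\le h\le h^*,\tag{1}$$
so $h$ is near-perfect.

GBFS makes at most $d(k_d+1)$ expansions. Indeed, just after it expands the level-$v$ node of the optimal path, the only open nodes with $h<v$ are the good child and the decoys of that node. Expanding one of these decoys generates only values at least $v$. So the good child is expanded within $k_v+1$ steps, and the claim follows by induction.

A ladder is *silent* if all nodes of level above $a$ have the same increment $\kappa$.

**Lemma 2.** Order the children of each node of a silent ladder independently and uniformly at random. Let $K=\prod_{a<v\le d}k_v$. Then every $m$-moment policy has $\Pr(\tau\le t)\le4t/K$ for all $t$, and $\mathbb E[\tau]\ge K/16$.

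*Proof.* We may assume $a<d$ and $t\le K$. Fix the seed.

1. *An auxiliary run.* Let each trial stop at the first node that has level $a$ or that no earlier trial has reached. In place of $M(x)$, show the policy $\phi(h(x))+e(x)\kappa$, where $e(x)$ counts the earlier trials that reached $x$. Extend the policy arbitrarily wherever it is undefined. By silence, this run agrees with the real run until a trial reaches level $a$. That must happen before a goal is generated.

2. *Trials depend only on their own path.* The set of trials that reach $x$ is determined by the address of $x$ and by the ordered lists of children's $h$-values at the proper ancestors of $x$. We prove this by induction on depth. It holds at the root, which all trials reach. Suppose it holds down to the depth of $p$. Then the data for $p$ determine the backup histories of the root and of all children of the proper ancestors of $p$. Given also the list at $p$, induction on time determines each selection at $p$ and each backup of a child of $p$.

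3. *Each trial is a random walk.* Fix a trial number $s$ and let $x_0,x_1,\dots$ be its path, which has at most $s$ nodes. Condition on the orders at $x_0,\dots,x_{i-1}$ and on the list of $h$-values at $x_i$. By step 2, this determines whether the trial continues and which position it selects. So $x_{i+1}$ is uniform among the children of $x_i$ that have the selected $h$-value.

4. *A potential.* For $a\le v\le n$, let
$$\Phi(v)=\sum_{u=v}^n\ \prod_{i=a+1}^uk_i^{-1}.$$
This is decreasing, with $\Phi(a)\ge1$ and $\Phi(d)\le2/K$. Since $n-1\ge2d$ and $k_v$ is nondecreasing, $\Phi(n-1)\le2/K^2$. For $a<v<n$,
$$\Phi(v-1)+k_v\Phi(v+1)=(k_v+1)\Phi(v).$$
The good child and the decoys share one $h$-value, and ballast has the least potential. Hence a step from such a level does not increase the expected potential. A step from level $n$ increases it by at most $\Phi(n-1)$.

5. *A union bound.* By Markov's inequality, trial $s$ reaches level $a$ with probability at most $2/K+2s/K^2$. Summing over $s\le t$ gives at most $4t/K$. Taking $t=\lfloor K/8\rfloor$ gives the bound on the mean. ∎

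By averaging, the worst case over fixed successor orders is also at least $K/16$ for each policy.

### S2.2 Real-Valued Ballast

**Lemma 3.** Let $B>m$ be an integer, and let $|c_j|\le B/(8m^3)$ for $1\le j\le m$. Then there are $\xi_1,\dots,\xi_B\in[-1,1]$ with $\sum_iT_j(\xi_i)=c_j$ for all these $j$.

*Proof.* Let $\alpha_i=(2i-1)\pi/(2B)$. For $1\le j,l\le m$,
$$\sum_i\cos j\alpha_i=0,\qquad\sum_i\sin j\alpha_i\,\sin l\alpha_i=\tfrac B2\delta_{jl}.$$
For $u\in\mathbb R^m$, put $\xi_i=\cos(\alpha_i+\sum_lu_l\sin l\alpha_i)$. Taylor's theorem gives
$$\sum_iT_j(\xi_i)=-\tfrac{jB}2u_j+R_j(u),\qquad|R_j(u)|\le\tfrac{j^2B}2\|u\|_1^2,$$
with $R_j$ continuous.

It suffices to find a fixed point of the map $u\mapsto\big(2(R_j(u)-c_j)/(jB)\big)_j$. If $\|u\|_1\le1/(2m^2)$, the image has norm at most $m^2\|u\|_1^2+1/(4m^2)\le1/(2m^2)$. Brouwer's theorem provides the fixed point. ∎

### S2.3 Choosing the Parameters

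*Lower bound of Thm. 2.*

1. Let $\beta=b/(64m^3)$ and $\lambda=\ln\beta$, and take the integer $\theta$ from Lemma 1(1). If $\theta<2$, then $\Lambda(\lambda)\le2\lambda$ and the bound is trivial. Otherwise set $d=\theta$ and $n=2H$.

2. For $v\ge2$, put $\beta_v=\beta e^{-mg_\theta(v-2)}$, which is nondecreasing in $v$. Let $k_v=\lfloor\beta_v\rfloor+1$ if $\beta_v\ge1$. Let all other $k_v$, including $k_1$, be 0. This determines $a$.

3. Give each node $x$ of level $v>a$ exactly $B=b-k_v-1\ge b/2$ ballast children. For $1\le j\le m$, we require that the sum of $P_{\theta,j}$ over their values be
$$c_j=P_{\theta,j}(h(x))-(k_v+1)P_{\theta,j}(w_v).$$
By (1), $|c_j|\le(k_v+2)e^{mg_\theta(v-2)}\le4\beta\le B/(8m^3)$. So Lemma 3 supplies such values in $[\theta,H]$.

4. In the polynomial basis $1,P_{\theta,1},\dots,P_{\theta,m}$, each of these nodes has increment $(b-1,0,\dots,0)$. The ladder is therefore silent. Moreover,
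$$\ln K\ge\sum_{v=2}^\theta(\lambda-mg_\theta(v-2))_+\ge J(\theta,\lambda)-2\lambda\ge\Lambda(\lambda)-3\lambda .$$
Lemma 2 gives the lower bound. GBFS makes at most $d(k_d+1)\le bH$ expansions. ∎

*Proof of Thm. 3.* Take $H=n=2d+1$, $\theta=H-2$, $a=1$ and $k_v=2$ for $v\ge2$. Then (1) gives $h^*-2\le h\le h^*$. On $[0,H]$ we have $|P_{\theta,j}(u)|=|T_j(H-1-u)|\le(2H)^m$. So step 3 above works with $B=32m^3(2H)^m$, and Lemma 2 applies with $K=2^{d-1}$. ∎

## S3 The Proof of the Upper Bound

For an integer threshold $\theta$, write $P=P_{\theta,m}$ and $q=\cosh(mg_\theta)$. The function $q$ is nonincreasing. On $[0,H]$ we have $P\ge-1$ and $0\le q-P\le2$. Call a node $x$ *$\theta$-loud* if
$$\sum_{c\in S(x)}P(h(c))-P(h(x))>b+1 .$$
The left side is a linear function of $\Delta(x)$. So the history of $M(r)$ shows which trials expanded a loud node. If $x$ is not loud, then
$$\sum_{c\in S(x)}q(h(c))\le q(h(x))+4b.\tag{2}$$

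1. *The policy.* Keep a threshold $\theta$ and a node called the *anchor*. Initially these are $\max\{0,\lceil h(r)\rceil-2\}\le H-2$ and $r$. Repeat the following.

   - If any expanded node is $\theta$-loud, make the earliest one the anchor and decrease $\theta$ by 1.
   - Otherwise run a *probe*. Toss a fair coin and draw a random downward path from the anchor. On heads, each step is uniform. On tails, each step selects a child $c$ with probability proportional to $q(h(c))$. Send $H+2$ trials to the anchor and along this same path.

   A probe either finds a goal or leaves the first $H+2$ nodes of its path expanded.

2. *It is a moment policy.* The anchor is identified by the trial that expanded it. A node can recompute its own past selections and those of its ancestors, so it can route trials to the anchor. The path is drawn locally, using a part of the seed indexed by the probe and the depth.

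3. *The anchor satisfies $h^*\le\min\{d,\theta+4\}$.* This holds initially, because $d-2\le h(r)\le d$. For the same reason, every positive threshold is at most $d-2$. A $\theta$-loud node $x$ has a child $c$ with $h(c)<\theta$, so $\theta>0$. Def. 2 then gives $h^*(c)\le\theta+1$. Hence $h^*(x)\le\theta+2\le d$, and the invariant survives the decrease of $\theta$.

4. *The success probability of a probe.* Follow an optimal path $x_0,x_1,\dots$ from the anchor. Let $x_\ell$ be its first node that is $\theta$-loud or has a goal child. Then $\ell<\theta+4\le H+2$. A probe that follows this path to $x_\ell$ ends the search or causes $\theta$ to decrease. We claim that this has probability at least $1/(2\Pi_\theta)$, where
$$\Pi_\theta=\prod_{v=1}^{\theta+4}\Big(1+\frac{4b}{q(v)}\Big)\ge b .$$

   If $\ell\le1$, the uniform walk succeeds with probability at least $1/b$. If $\ell\ge2$, then $h(x_\ell)\le h^*(x_0)-2\le h(x_0)$. By (2), the weighted walk succeeds with probability at least
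$$\prod_{i<\ell}\frac{q(h(x_{i+1}))}{q(h(x_i))+4b}=\frac{q(h(x_\ell))}{q(h(x_0))}\prod_{i<\ell}\Big(1+\frac{4b}{q(h(x_i))}\Big)^{-1}\ge\frac1{\Pi_\theta}.$$
   The last step uses $q(h(x_i))\ge q(h^*(x_i))$ and the fact that the $h^*(x_i)$ are distinct integers in $[1,\theta+4]$.

   There are at most $H-1$ thresholds, so $\mathbb E[\tau]\le2(H-1)(H+2)\max_\theta\Pi_\theta$.

5. *Evaluating the product.* We have $q\ge e^{mg_\theta}/2$, and the factors of $\Pi_\theta$ are nondecreasing in $v$. Thus
$$\ln\Pi_\theta\le5\ln5b+\int_0^\theta\ln\big(1+8be^{-mg_\theta(u)}\big)\,du .$$
   If $Z$ is a standard logistic random variable, then $\ln(1+e^t)=\mathbb E[(t+Z)_+]$. By Lemma 1, the integral is therefore at most
$$\mathbb E\,\Lambda(\ln8b+Z_+)\le\Lambda(\ln b)\,\mathbb E\Big(1+\frac{\ln8+Z_+}{\ln b}\Big)^3=\Big(1+O\Big(\frac1{\ln b}\Big)\Big)\Lambda(\ln b).$$

This completes the proof of Thm. 2. ∎

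## S4 The Proofs for Integer Heuristics

All ladders in this section have $a=1$, $\theta=d$, $n=2H$ and $k_v=k$ for $v\ge2$. Thus $K=k^{d-1}$, and every non-goal node has $h\ge1$.

### S4.1 Mean and Variance (Theorem 4)

1. *Cauchy's lemma.* If $s$ and $q$ are odd and $s^2<4q$, then some four integers have sum $s$ and sum of squares $q$. Indeed, $4q-s^2\equiv3\pmod8$, so by the three-square theorem it equals $\alpha^2+\beta^2+\gamma^2$ with $\alpha,\beta,\gamma$ odd. Choose the sign of $\gamma$ so that 4 divides $s+\alpha+\beta+\gamma$. The required integers are the numbers $(s\pm\alpha\pm\beta\pm\gamma)/4$ with an even number of minus signs.

2. *The first ballast value.* Let $k=b-6$, $D=bd$, $C=6D$ and $H=11D$. Consider a node of level $v\ge2$ with value $u$, and write $w=w_v$. For a value $u'$, define
$$s=(k+1)(d-w)+u-u',$$
$$q=(k+1)\big[(C-d)^2-(C-w)^2\big]+(C-u)^2-(C-u')^2 .$$
   If $u>d$, the node is itself ballast and $w=d$. Take $u'=u$, so that $s=q=0$. Otherwise take the $u'\in\{d,d+1\}$ that makes $s$ even. In both cases $s$ and $q$ are even, $|s|<D$ and $|q|\le12D^2$.

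3. *The other four values.* Let $q_0$ be the odd member of $\{13D^2,13D^2+1\}$. Then $(s+1)^2\le D^2\le q+q_0\le25D^2+1$. Step 1 gives integers $z_1,\dots,z_4$ with sum $s+1$ and sum of squares $q+q_0$. Hence $|z_i|\le5D$ and $C+z_i\in[bd,H]$. The ballast values are $u',C+z_1,\dots,C+z_4$.

4. *Silence.* In the basis $1,\ (\cdot-C),\ (\cdot-C)^2$, the increment is
$$\big(b-1,\ \ (k+1)(d-C)+1,\ \ (k+1)(C-d)^2+q_0\big).$$
   This does not depend on the node, so Lemma 2 applies. ∎

### S4.2 Higher Moments (Theorem 5(1))

1. The $2^{D+1}$ subsets of $\{0,\dots,D\}$ have at most $(D+2)^{(m+1)(m+2)/2}$ different vectors of power sums of orders $0,\dots,m$. For some $D=O(m^2\ln2m)$, two subsets therefore share a vector. Remove their common elements and translate the least remaining element to 0. This gives $r_1,\dots,r_D\in\{-1,0,1\}$ with $p(0)=\sum_ir_ip(i)$ for every polynomial $p$ of degree at most $m$.

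2. Suppose $(D+1)d\le H$. Let $\delta_u$ be the unit mass at $u$. Put $E_u=\sum_ir_i\delta_{u+id}$ for $u<d$, and $E_u=\delta_u$ otherwise. Then $E_u$ is supported on $[d,H]$, has weights in $\{-1,0,1\}$, and has the same moments of orders $0,\dots,m$ as $\delta_u$.

3. Let $U=\sum_{u=d}^H\delta_u$. Give a node $x$ of level $v\ge2$ the ballast multiset
$$(k+4)U+E_{h(x)}-(k+1)E_{w_v}.$$
   Every integer in $[d,H]$ occurs in it at least twice. The increment is the moment vector of $(k+4)U$, so the ladder is silent. Its branching factor is at most $(k+4)H$.

4. Apply Lemma 2 with $d=\lfloor H/(D+1)\rfloor$ and $k=\lfloor b/H\rfloor-4\ge2$, for which $\ln k=\Omega(\ln b)$. If $d<2$, the claimed bound is trivial. ∎

### S4.3 The STRIPS Encoding (Theorem 5(2))

Take the ladder of S4.2 with $k=2$ and $H=(D+1)d$, so that $b\le6H$. The *type* of a node is the pair of its level and its value. Let $s=\lceil2\log_2(bK+1)\rceil+2$ and $\ell=s(n+1)$.

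1. *The task.* A state records a type, a head position modulo $\ell$, and a circular tape of $\ell$ initially blank cells. There is one action for each type, head position and child index $j$. It moves to the type of child $j$, overwrites the current cell with $j$, and advances the head.

   Each type of value $u$ owns $u$ goal atoms, which are false exactly when the state has that type. An action that changes the type adds the old type's atoms and deletes the new type's. The goal is that all these atoms are true. The task has polynomial size and unfolds into the ladder.

2. *The heuristics.* A state of value $u$ has exactly $u$ false goal atoms. Each is added by the applicable action leading to the good child. So $h^{\rm add}=h^{\rm GC}=u$. GBFS stays at depth less than $\ell$, where distinct nodes have distinct states. It therefore makes at most $3d$ expansions.

3. *Duplicates are unlikely.* Condition on the seed and on the ordered tree of types. These determine the policy's run on the tree. The indices of siblings of equal type remain uniformly permuted, independently at each node.

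   Suppose two distinct nodes have the same state. Their depths agree modulo $\ell$. Both depths are at least $\ell$, since a tape with a blank cell determines the whole path. The last $\ell$ indices of the two paths agree. These last steps leave from $2\ell$ distinct nodes: either their depth ranges are disjoint, or the depths are equal and the paths separated earlier, since separating writes different indices.

   Among any $n+1$ consecutive steps, at least one does not lead to a good child. Every such child has a sibling of the same type. So at least $s$ of the compared indices are random, and each matches with probability at most $1/2$, independently. A given pair of nodes thus has the same state with probability at most $2^{-s}$.

4. *Conclusion.* The first $K$ trials generate at most $bK+1$ nodes. They meet a duplicate with probability at most $(bK+1)^22^{-s}\le1/4$. Until a duplicate appears, graph search agrees with tree search. Lemma 2 now gives $\Pr(\tau\le K/16)\le1/4+1/4$, where $K/16=2^{d-5}$. ∎
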